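\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\md}[1]{\mathcal{M}_{#1}}
\newcommand{\Jesc}{J_{\mathrm{esc}}}
\newcommand{\Jrec}{J_{\mathrm{rec}}}
\newcommand{\vmax}{v_{\max}}
\newcommand{\eps}{\varepsilon}

\title{Instability and the Speed of Safe Model Discrimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A restorative controller may have to learn which treatment route is harmless before irreversible damage exhausts a tolerance. We determine how long this takes when damage causes a drag of size $\eps$, samples carry Gaussian noise of size $\sigma$, and $\eps=\sigma^{1+a}\to0$ for a fixed $a>0$. The plant is a smooth bounded system of any dimension, with a two-sided drive and no process noise, that satisfies controllability and observability conditions. Suppose the tolerance is too small for restoration without identification, and let $\lambda$ be the largest Lyapunov exponent reachable within it. If the baseline is known and $\lambda>0$, the least horizon is asymptotic to $\log(\sigma/\eps)/\lambda$ for all but countably many tolerances. If the tolerance confines the state to the basin of a stable equilibrium, the horizon is at least of order $(\sigma/\eps)^2$. For two candidates and full-state samples, a logarithmic horizon survives a small fixed error in the baseline, provided the tolerance pays for two visits to a hyperbolic equilibrium on the basin boundary. For a class of scalar three-well systems, both visits are necessary, and our leading constant is optimal as the baseline error tends to zero.
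\end{abstract}

\section{Introduction}

Restorative control asks for a finite intervention after which a system stays healthy without further input. Myers \cite{myers} introduced a model of this task, motivated by treatment-free remission in leukemia. A drive generates exposure, the controller divides that exposure among routes, and the unknown candidate model decides which routes do permanent damage. If reaching the recovery basin costs more exposure than the candidates can jointly tolerate, the controller must first learn a harmless route. Its only evidence is the faint drag caused by the damage itself.

For a scalar bistable baseline, \cite{myers} bounds this evidence through an output separation estimate that grows exponentially with time. It gives no policy that attains the bound, and it raises the cases of several recovery variables and of uncertain baseline dynamics. We ask when exponential separation can be used safely, and at what rate.

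The answer depends on what else the tolerance can buy. Exposure that cannot reach recovery may still reach an unstable invariant set. Staying near such a set costs almost nothing, and the set amplifies the drag. Write $\Lambda=\log(\sigma/\eps)$. Under the assumptions and in the limit of Section~\ref{sec:form}, we prove the following.

\begin{itemize}
\item For a known baseline and finitely many candidates, the least horizon for safe restoration is $(1+o(1))\Lambda/\lambda(\Theta)$, where $\lambda(\Theta)$ is the largest Lyapunov exponent reachable with the common tolerance $\Theta$ (Theorem~\ref{thm:law}). This holds when $\Theta$ is below the cost of recovery and $\lambda$ is positive and continuous at $\Theta$. No hyperbolicity is assumed, and the baseline may be chaotic.
\item Below the cost of escaping the basin of an initial stable equilibrium, the horizon is at least of order $e^{2\Lambda}$ (Corollary~\ref{cor:three}).
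\item For two candidates and full-state samples, a record-and-replay policy keeps the horizon $O(\Lambda)$ when the baseline is known only to a small fixed accuracy. It needs tolerance for two visits to a hyperbolic equilibrium on the basin boundary (Theorem~\ref{thm:replay}).
\item For the scalar three-well systems of Assumption~\ref{ass:scalar}, any smaller tolerance forces a horizon of order $e^{2\Lambda}$. Replay also has the optimal leading constant as the baseline error tends to zero (Theorem~\ref{thm:two}).
\end{itemize}

\noindent\emph{Related work.}
Our lower bounds stop the experiment at the first candidate failure. This device comes from Myers \cite{myers} and Saligrama \cite{saligrama}. The latter also proves recovery when a safe informative experiment can be repeated. Here an excursion to an unstable set can be afforded only a bounded number of times. Chatzikiriakos et al.\ \cite{chatz} bound the sample complexity of choosing among linear systems with process noise and a power constraint, with a larger gap for unstable systems. Shumaylov et al.\ \cite{shum} and Gallo et al.\ \cite{gallo} relate equation discovery to the dynamical regime, without a damage constraint.

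Amplification by instability is a familiar idea in feedback coding \cite{sk}, estimation of chaotic signals \cite{kay} and bifurcation amplifiers \cite{siddiqi}. Hung \cite{hung} identified shadowing as an obstacle to parameter estimation, and Theorem~\ref{thm:two} rests on the same obstacle. Comparing two runs under one input appears in echo and consistency tests \cite{peres,uchida}. Balancing at an unknown equilibrium is noninvasive control \cite{barton}. Our contribution is the exposure thresholds and the matching bounds over all feedback policies.

\section{Problem formulation}\label{sec:form}

The input consists of a drive $v\in[-\vmax,\vmax]$ and an allocation $p$, a probability vector over finitely many routes. The \emph{nominal} system is
\begin{equation}\label{eq:nom}
\dot x=f(x)+b(x)v,\qquad x(0)=x_0\in\R^n,
\end{equation}
with output $g(x)$. Let $\Phi_t$ be the flow of $f$. Time is measured in sampling intervals.

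\begin{assumption}[Baseline dynamics]\label{ass:f}
The maps $f,b,g$ are smooth and satisfy the following.
\begin{enumerate}
\item[(i)] \emph{Bounded operation.} For some $\eps_0>0$, a compact set $\X\ni x_0$ is forward invariant under all drives with $|v|\le\vmax+\eps_0$.
\item[(ii)] \emph{Recoverability.} An open ball $H$ is centered at an exponentially stable equilibrium $x_h$, and its closure lies in the basin of $x_h$. Every point of $\X$ can be driven into $H$.
\item[(iii)] \emph{Linear controllability.} The brackets $b,[f,b],[f,[f,b]],\dots$ span $\R^n$ at every point of $\X$.
\item[(iv)] \emph{Sampled observability.} For some $q$, the map $x\mapsto(g(\Phi_kx))_{k=0}^q$ has injective derivative on $\X$.
\end{enumerate}
\end{assumption}

We cut off $f$ and $b$ far from $\X$, so all solutions exist.

\begin{assumption}[Damage-rate map]\label{ass:phi}
The map $\varphi$ is Lipschitz, with $\varphi(0)=0$ and $\varphi(v)>0$ for $v\ne0$. The \emph{exposure} of a drive is $\int\varphi(v)\dd t$.
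\end{assumption}

\begin{assumption}[Candidate models]\label{ass:models}
There are $K\ge2$ candidates. Candidate $\md i$ obeys
\begin{equation}\label{eq:model}
\dot x=f(x)+b(x)\,[v-\eps h_i(w_i)],\qquad \dot w_i=\langle c_i,p\rangle\varphi(v),
\end{equation}
with $x(0)=x_0$ and $w_i(0)=0$, and fails when $w_i$ reaches $\Theta_i>0$. Each $h_i:[0,\infty)\to[0,1]$ is Lipschitz and strictly increasing, with $h_i(0)=0$. The vectors $c_i$ are nonnegative. Each set of harmless routes $Z_i:=\{l:c_{il}=0\}$ is nonempty, and $\bigcap_iZ_i=\emptyset$.
\end{assumption}

Every $w_i$ is a known function of the input. The \emph{common tolerance} is
\[
\Theta:=\max\Big\{\sum_lJ_l:\ J_l\ge0,\ \sum_lc_{il}J_l\le\Theta_i\text{ for all }i\Big\}.
\]
Until the first candidate fails, exposure is at most $\Theta$. Conversely, any exposure below $\Theta$ is safe for all candidates under some constant allocation with positive entries. For the pair in \cite{myers}, $\Theta=\Theta_1+\Theta_2$.

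\begin{definition}[Restoration time]
At times $k=1,2,\dots$ the controller observes $m_k=g(x(k))+\sigma\xi_k$, with independent standard Gaussian $\xi_k$. A policy selects the input measurably from time, past samples and an independent seed. It \emph{succeeds by $T$} if the plant never fails and the drive is permanently withdrawn at some $T_w\le T$ with $x(T_w)\in H$. Fix $\alpha\in(0,1/K)$. The \emph{restoration time} $T^\ast$ is the infimum of $T$ for which one policy succeeds with probability at least $1-\alpha$ under every candidate.
\end{definition}

Throughout, $a>0$ is fixed and
\[
\eps=\sigma^{1+a},\qquad\sigma\to0,\qquad\Lambda:=\log(\sigma/\eps)=a\log(1/\sigma).
\]
The positive constants $C,c$ may change between lines. They do not depend on $\sigma$, time or the realized input.

Success gives lasting recovery, because the closure of $H$ stays in the basin of an equilibrium near $x_h$ under small $C^1$ changes of the field. Also, by compactness and Assumption~\ref{ass:f}(ii), there are $T_0,\delta_0>0$ with the following property. For each $x\in\X$, one drive of duration at most $T_0$ takes the $\delta_0$-ball around $x$ into $H$, despite errors of size $\delta_0$ in the field. A controller that knows a harmless route and the approximate state can therefore finish in bounded time. We call this the \emph{final transfer}.

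\begin{definition}[Reachable exponent]
Let $R(J)$ be the closure of the set of states that \eqref{eq:nom} reaches with exposure at most $J$. It is compact and forward invariant under $\Phi_t$. Set
\[
\lambda(J):=\lim_{k\to\infty}\frac1k\log\max_{x\in R(J)}\|D\Phi_k(x)\|.
\]
Let $\Jrec$ be the infimum of the exposures with which \eqref{eq:nom} reaches the basin of $x_h$.
\end{definition}

The limit exists by subadditivity. The function $\lambda$ is nondecreasing, so it equals its left limit $\lambda(J^-)$ outside a countable set. We use two results from ergodic theory. By Schreiber's theorem \cite{schreiber}, $\lambda(J)$ is the supremum, over ergodic $\Phi_1$-invariant probability measures on $R(J)$, of the almost sure limit of $k^{-1}\log\|D\Phi_k(x)\|$. By Oseledets' theorem \cite{osel}, for any such measure and any continuous cocycle $L_k(x)$ of invertible matrices, $k^{-1}\log|L_k(x)z|$ converges for almost every $x$ and all $z\neq0$.

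\section{Exposure and state separation}

For a given input, let $x$ be the nominal trajectory and $x^{(i)}$ the trajectory of $\md i$. Let $\Psi(t,s)$ be the transition matrix of $A(t):=Df(x(t))+Db(x(t))v(t)$. The first-order response to damage is
\[
z_i(t):=-\int_0^t\Psi(t,s)\,b(x(s))\,h_i(w_i(s))\dd s .
\]

\begin{lemma}[Separation under bounded exposure]\label{lem:sep}
Let $\ell>\lambda(J)$, $\ell\ne0$, and $G(t):=\max(1,e^{\ell t})$. For every input of exposure at most $J$ and all $t\ge0$,
\begin{equation}\label{eq:sep}
|x^{(i)}-x|\le C\eps G,\qquad |x^{(i)}-x-\eps z_i|\le C\eps^2G^2 .
\end{equation}
\end{lemma}

\begin{proof}
We show that finite exposure changes the growth of $\Psi$ only by a constant factor. Fix $\ell'\in(\lambda(J),\ell)$ and an integer $L$ with $\max_{R(J)}\|D\Phi_L\|<e^{\ell'L}$. Outside each neighborhood of zero, $\varphi$ has a positive lower bound. Small exposure on $[s,s+L]$ therefore forces $\int_s^{s+L}|v|$ to be small, and then $\Psi(s+L,s)$ is close to $D\Phi_L(x(s))$. Since $x(s)\in R(J)$, there is $j>0$ such that $\|\Psi(s+L,s)\|\le e^{\ell'L}$ whenever this block has exposure at most $j$. At most $J/j$ disjoint blocks have more. Hence $\|\Psi(t,s)\|\le Ce^{\ell'(t-s)}$ for $t\ge s$.

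The difference $\Delta=x^{(i)}-x$ satisfies
\begin{equation}\label{eq:diff}
\dot\Delta=A\Delta-\eps\, b(x)h_i(w_i)+O(|\Delta|^2+\eps|\Delta|).
\end{equation}
While $|\Delta|\le\delta$, Gronwall's inequality gives $|\Delta(t)|\le C\eps\int_0^te^{(\ell'+C\delta)s}\dd s$. For a small fixed $\delta$ this is at most $C\eps G(t)$. If $|\Delta|$ reaches $\delta$, then $C\eps G\ge\delta$ from that time on, and the bound persists with a larger constant because $\X$ is bounded. Inserting it in \eqref{eq:diff} bounds $|\Delta-\eps z_i|$ by $C\eps^2\int_0^te^{\ell(t-s)}G(s)^2\dd s\le C\eps^2G(t)^2$.
\end{proof}

Attaining this growth requires reaching a suitable orbit and exciting its fastest direction. The drive does the first and the allocation does the second.

\begin{lemma}[Exact steering]\label{lem:steer}
Let $\hat x\in R(J)$ and $J'>J$. Some drive on an interval $[0,t_0]$, with exposure below $J'$ and $\sup|v|<\vmax$, takes $x_0$ to $\Phi_1(\hat x)$ and has the following property. For every $\psi\ne0$, there is an interval on which $v(t)$ and $\psi^\top\Psi(t_0,t)b(x(t))$ are both nonzero.
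\end{lemma}

\begin{proof}
We apply the implicit function theorem to the time-one endpoint map $E(x,v)$. Its derivative in $v$ at $(\hat x,0)$ is onto. Otherwise some $\psi^\top\Psi(1,t)b(\Phi_t\hat x)$ with $\psi\neq0$ would vanish identically, and its derivatives at $t=1$ would contradict Assumption~\ref{ass:f}(iii). Choose an $n$-dimensional space $P$ of polynomials on which this derivative is bijective, and a polynomial $v_0\notin P$. For $x$ near $\hat x$ and small $\kappa\ne0$, there is a small $v\in\kappa v_0+P$ with $E(x,v)=\Phi_1(\hat x)$. The derivative there is still onto, and $v$ has finitely many zeros. This gives the stated property. Finally, precede $v$ by a drive of exposure at most $J$ that ends near $\hat x$, scaled by a factor slightly below one.
\end{proof}

The same argument shows that any two points within a small distance $\rho$ of an equilibrium in $\X$ can be joined in unit time by a drive of size $O(\rho)$.

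\begin{lemma}[Route exchange]\label{lem:exchange}
Suppose that on an interval $I$ the drive is nonzero, the allocation entries have a positive lower bound, and a continuous function $\kappa$ has no zero. If $Z_i\ne Z_j$, an arbitrarily small change of allocation on $I$ changes $\int_I\kappa\,[h_i(w_i)-h_j(w_j)]\dd t$ and leaves all damage values outside $I$ unchanged.
\end{lemma}

\begin{proof}
We move exposure between two routes and then move it back. By symmetry, assume $l\in Z_i\setminus Z_j$, and take $l'\in Z_j$. Transfer a small amount from $l$ to $l'$ during the first half of $I$, and reverse it during the second half. Let $\zeta(t)\ge0$ be the net transfer. Then $w_i$ rises by $c_{il'}\zeta\ge0$ and $w_j$ falls by $c_{jl}\zeta$, with $c_{jl}>0$. Thus $h_i(w_i)-h_j(w_j)$ strictly increases wherever $\zeta>0$.
\end{proof}

\section{Restoration time with a known baseline}

\begin{theorem}[Lyapunov law]\label{thm:law}
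Let Assumptions~\ref{ass:f}--\ref{ass:models} hold with $\Theta<\Jrec$. If $\lambda(\Theta^-)>0$, then
\[
\frac1{\lambda(\Theta)}\le\liminf_{\sigma\to0}\frac{T^\ast}{\Lambda}\le\limsup_{\sigma\to0}\frac{T^\ast}{\Lambda}\le\frac1{\lambda(\Theta^-)} .
\]
If $\lambda(\Theta)=0$, then $T^\ast/\Lambda\to\infty$. If $\lambda(\Theta)<0$, then $T^\ast\ge c(\sigma/\eps)^2$.
\end{theorem}

\begin{proof}
We first compare every candidate with the nominal system, and then construct a probe.

\emph{Lower bounds.} Take a policy that succeeds by $T$ with probability at least $1-\alpha$ under every candidate. Its \emph{stopped} version switches off the drive once any $w_i$ reaches $\Theta_i$, and so has exposure at most $\Theta$. Let $B_i$ be the event that this happens by $T$ with $w_i=\Theta_i$, and let $B_0$ be the event that it does not happen by $T$. Let $P_i$ be the law of the seed and samples for the stopped policy under $\md i$, and $P_0$ their law under \eqref{eq:nom}.

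Fix a nonzero $\ell>\lambda(\Theta)$ and suppose $\eps G(T)\le\sigma$. The set $R(\Theta)$ misses the open basin of $x_h$, so it has positive distance from $H$. By \eqref{eq:sep}, no candidate enters $H$ on $B_0$ when $\sigma$ is small. The two policies agree until the switch, so $P_i(B_0\cup B_i)\le\alpha$. These $K$ events cover the sample space, so one of them has $P_0$-probability at least $1/K$. For that $i$, Pinsker's inequality, the chain rule and \eqref{eq:sep} give
\[
2(1/K-\alpha)^2\le\mathrm{KL}(P_0\|P_i)\le\frac{C\eps^2}{\sigma^2}\sum_{k\le T}G(k)^2 .
\]
For $\ell>0$ this implies $T\ge\Lambda/\ell-C$, which also holds if $\eps G(T)>\sigma$. For $\ell<0$ it implies $T\ge c(\sigma/\eps)^2$. All the lower bounds follow.

\emph{Choice of probe.} Fix $0<\ell_-<\lambda(\Theta^-)<\ell_+$. By Schreiber's theorem, some $R(J)$ with $J<\Theta$ carries an ergodic measure with top exponent above $\ell_-$. Along an uncontrolled orbit, consider
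\begin{equation}\label{eq:aug}
\dot z=Df(\Phi_t\hat x)z-b(\Phi_t\hat x)d,\qquad\dot d=0 .
\end{equation}
By Oseledets' theorem, we can choose $\hat x\in R(J)$ so that every nonzero solution has an exact exponential rate and some solution with $d=0$ has rate above $\ell_-$. The values at time one of the solutions with rate at most $\ell_-$ form a subspace that does not contain $\R^n\times\{0\}$. Hence some functional $(\psi,\psi_0)$ with $\psi\ne0$ vanishes on this subspace.

Steer to $\Phi_1(\hat x)$ by Lemma~\ref{lem:steer}, with exposure below $\Theta$, and set $v=0$ after $t_0$. Start from a safe constant allocation with positive entries. Lemma~\ref{lem:exchange}, with $\kappa(t)=\psi^\top\Psi(t_0,t)b(x(t))$, lets us arrange
\[
\psi^\top(z_i-z_j)(t_0)+\psi_0\,[h_i(w_i(t_0))-h_j(w_j(t_0))]\ne0\qquad\text{whenever }Z_i\ne Z_j .
\]
We treat the pairs in turn, with changes small enough to preserve the earlier inequalities. Final damage is unchanged, so the probe stays safe. After $t_0$, the pair $(z_i-z_j,\,h_i(w_i)-h_j(w_j))$ solves \eqref{eq:aug} from time one. Its second component is constant, so $|z_i(t)-z_j(t)|\ge e^{\ell_-t}$ for large $t$. The probe does not depend on $\sigma$.

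\emph{Decision.} Let $t_1=\lceil(1+\eta)\Lambda/\ell_-\rceil$ and $\gamma=(1+\eta)\ell_+/\ell_--1$. Take $\eta>0$ and $\ell_+-\ell_-$ so small that $2a\gamma<1$. Then $\eps e^{\ell_+t_1}=O(\sigma^{1-a\gamma})=o(\sqrt\sigma)$. Lemma~\ref{lem:sep} applies with $\ell=\ell_+$. Up to time $t_1+q$ it gives $x^{(i)}=x+o(1)$ and
\[
g(x^{(i)})=g(x)+\eps Dg(x)z_i+o(\sigma).
\]
Moreover, $z_i(t_1+k)=D\Phi_k(x(t_1))z_i(t_1)+O(1)$ for $k\le q$. By Assumption~\ref{ass:f}(iv), the output vectors at times $t_1,\dots,t_1+q$ of two candidates with $Z_i\ne Z_j$ are at distance at least $c\sigma e^{\eta\Lambda}$. The candidate nearest to these $q+1$ samples thus has the correct harmless routes with probability tending to one. The final transfer gives $T^\ast\le t_1+O(1)$. Let $\eta\to0$ and $\ell_\pm\to\lambda(\Theta^-)$.
\end{proof}

Routing enters the leading term only through $\Theta$. The policy never needs to distinguish candidates with the same harmless routes.

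From now on, $x_0=x_d\ne x_h$ is an exponentially stable equilibrium. Let $\Jesc\le\Jrec$ be the infimum of the exposures with which \eqref{eq:nom} leaves its basin.

\begin{corollary}[Three regimes]\label{cor:three}
Let Assumptions~\ref{ass:f}--\ref{ass:models} hold.
\begin{enumerate}
\item[(i)] If $\Theta<\Jesc$, then $T^\ast\ge c(\sigma/\eps)^2$. If also $Dg\,(Df)^{-1}b\ne0$ at $x_d$, then $T^\ast\le C(\sigma/\eps)^2$.
\item[(ii)] If $\Jesc<\Theta<\Jrec$ and every uncontrolled trajectory in $\X$ tends to a hyperbolic equilibrium or hyperbolic periodic orbit, then $\lambda(\Theta^-)>0$, so $T^\ast$ is of order $\Lambda$.
\item[(iii)] If $\Theta>\Jrec$, then $T^\ast=O(1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
We locate the reachable invariant sets. In (i), Lemma~\ref{lem:steer} places $\Phi_1(R(\Theta))$, and hence $R(\Theta)$, in the basin of $x_d$. The only invariant measure there sits at $x_d$, so $\lambda(\Theta)<0$. For the upper bound, apply a short safe pulse. The first half of the exchange in Lemma~\ref{lem:exchange} makes the final drags distinct whenever $Z_i\ne Z_j$. Since $z_i\to(Df)^{-1}b\,h_i(w_i)$, Lemma~\ref{lem:sep} separates the corresponding outputs by $c\eps$ after a bounded time. The nearest-candidate test on $C(\sigma/\eps)^2$ samples then has error at most $\alpha$.

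In (ii), a point of the basin boundary is reached with some exposure $J<\Theta$. Its limiting orbit lies in $R(J)$. That orbit is not attracting, because basins are open and disjoint. Being hyperbolic, it has a positive exponent. In (iii), a fixed drive of exposure below $\Theta$ reaches $H$, and still does so for small $\eps$.
\end{proof}

\begin{remark}[The scalar bistable model]
Lemma~\ref{lem:sep} does not use negative drives, so it applies to the model of \cite{myers} when its drift is smooth. In the obstructed regime, the exposure potential of that paper keeps $R(\Theta)$ strictly below the separator. Its exponential separation bound can therefore be replaced by $C\eps$ at all horizons. That model has $\Jesc=\Jrec$, so the logarithmic regime is absent from it.
\end{remark}

\section{Unknown baseline and replay}

The probe above needs a very accurate model, since it amplifies baseline errors along with the drag. We now take $K=2$ and $g(x)=x$, and replace $f$ in \eqref{eq:model} by an unknown $\tilde f$ with $\|\tilde f-f\|_{C^2}\le r$. The radius $r$ stays fixed as $\sigma\to0$. Each hyperbolic equilibrium $x_\ast$ of $f$ moves to an unknown point $\tilde x_\ast=x_\ast+O(r)$, and the plant starts at $\tilde x_d$. Let $T_r^\ast$ be the restoration time when success probability $1-\alpha$ is required for both candidates and every such $\tilde f$. Constants below do not depend on $r$. Put $\bar\sigma:=\sigma\Lambda$.

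\begin{lemma}[Balancing at an unknown equilibrium]\label{lem:balance}
Let $x_\ast\in\X$ be a hyperbolic equilibrium. Suppose the state is within $O(r)$ of it at a sampling time, relabeled $0$, and all measurement errors are at most $\bar\sigma$. For small $r$ and $\bar\sigma\le r$, a feedback that does not depend on $\tilde f$ achieves
\[
|x(k)-\tilde x_\ast|+\sup_{[k,k+1)}|v|\le Cr(Cr)^{\lfloor k/2\rfloor}+C\bar\sigma .
\]
\end{lemma}

\begin{proof}
We estimate the displacement from consecutive samples. Let $F=e^{Df(x_\ast)}$, so that $F-I$ is invertible. By controllability, we can choose unit-time drives that depend linearly on $\omega\in\R^n$ and displace the linearized state by $\omega$. With $\zeta_k=x(k)-\tilde x_\ast$ and $E_k=|\zeta_k|+|\omega_k|$,
\[
\zeta_{k+1}=F\zeta_k+\omega_k+O\big((r+E_k)E_k+\eps\big).
\]
Set $\omega_0=0$ and, for $k\ge1$,
\[
\hat\zeta_{k-1}=(F-I)^{-1}(m_k-m_{k-1}-\omega_{k-1}),\qquad\omega_k=-F(F\hat\zeta_{k-1}+\omega_{k-1}).
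\]
Then $\omega_k=-F\zeta_k+O((r+E_{k-1})E_{k-1}+\bar\sigma)$. Writing $\bar E_k=\max(E_k,E_{k-1})$, we obtain $E_{k+1}\le C(r+\bar E_k)\bar E_k+C\bar\sigma$. Since $E_0,E_1=O(r)$, induction gives $E_k=O(r)$ for all $k$. Hence $E_{k+1}\le Cr\bar E_k+C\bar\sigma$, which implies the claim.
\end{proof}

Let $x_u$ be a hyperbolic equilibrium on the boundary of the basin of $x_d$, and let $J_u:=\inf\{J:x_u\in R(J)\}$. Denote by $\lambda_u>0$ and $-\lambda_s<0$ the largest real parts of the eigenvalues of $Df(x_u)$ and $Df(x_d)$.

\begin{theorem}[Restoration by replay]\label{thm:replay}
Let Assumptions~\ref{ass:f}--\ref{ass:models} hold in any dimension, with $K=2$ and $g(x)=x$. If $\Theta>2J_u$, then
\[
\lim_{r\to0}\ \limsup_{\sigma\to0}\frac{T_r^\ast}{\Lambda}\le\frac2{\lambda_u}+\frac1{\lambda_s}.
\]
\end{theorem}

\begin{proof}
We use a first visit to $x_u$ as the reference for a second one. Lemma~\ref{lem:steer} gives a nominal \emph{approach} from $x_d$ to $x_u$ with exposure below $\Theta/2$. A nominal \emph{return} has arbitrarily small exposure, since we can push into the basin, coast, and correct the endpoint. Choose it so that two approaches and one return cost less than $\Theta$. Waiting at $x_d$ makes both durations integers. The allocation is a safe constant with positive entries, apart from one exchange specified below.

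\emph{Policy.} Fix $0<\eta<1/(2a)$, and set $t_u=\lceil(1+\eta)\Lambda/\lambda_u\rceil$ and $t_s=\lceil(1+2\eta)\Lambda/\lambda_s\rceil$.
\begin{enumerate}
\item \emph{Record.} Apply the approach on $[0,t_0]$, then balance at $x_u$ for time $t_u$. Store the drive $v$, the values $w_1$ and the last sample.
\item \emph{Reset.} Apply the return and balance at $x_d$ for time $\lceil\eta\Lambda\rceil$. Then apply the drive $\eps h_1(w_1)$ for time $t_s$.
\item \emph{Replay.} Restart the clock and mark the new signals by primes. On $[0,t_0+t_u]$, apply
\begin{equation}\label{eq:replay}
v'(t)=v(t)+\eps\,[h_1(w_1'(t))-h_1(w_1(t))].
\end{equation}
\item \emph{Decide.} Select $\md1$ if the last samples of the record and the replay are within $3\bar\sigma$, and $\md2$ otherwise. Apply the final transfer from $x_u$.
\end{enumerate}
The laws in steps 2 and 3 are well posed because $h_1$ and $\varphi$ are Lipschitz. With probability tending to one, all $O(\Lambda)$ measurement errors are at most $\bar\sigma$. We work on this event, and saturate the drive outside it. By Lemma~\ref{lem:balance}, everything other than the three nominal moves adds exposure $O(r)+O(\bar\sigma\Lambda)$. All damage values are thus within $O(r)$ of their nominal values, and the first three steps are safe for small $r$.

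\emph{Comparison of the runs.} Let $\Delta=x'-x$ be the replayed state minus the recorded state, and $D=h_1(w_1)-h_2(w_2)$. By \eqref{eq:replay}, the net drives of the two runs coincide under $\md1$. Under $\md2$ they differ by $\eps(D'-D)$. Let $A(t)$ and $b(t)$ be the coefficients of the linearization along the nominal approach, continued by rest at $x_u$. While $|\Delta|\le r$,
\begin{equation}\label{eq:echo}
\dot\Delta=[A(t)+O(r)]\Delta+\mathbf 1_{\md2}\,\eps\,[b(t)+O(r)](D'-D).
\end{equation}
The baseline error contributes no forcing of its own.

Fix a small $\delta>0$, and take $r$ small in terms of $\delta$ and $\eta$. The balancing in step 2 ends within $C\bar\sigma$ of $\tilde x_d$, because $(Cr)^{\eta\Lambda/2}\le\sigma$. During the remaining time $t_s$, the net drive is zero under $\md1$ and $\eps(D'(0)+o(1))$ under $\md2$. The transient decays to $C\bar\sigma e^{-(\lambda_s-\delta)t_s}=O(\eps e^{-7\eta\Lambda/4})$. Therefore
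\[
\Delta(0)=
\begin{cases}
O(\eps e^{-7\eta\Lambda/4})&\text{under }\md1,\\
\eps\,[-Df(x_d)^{-1}b(x_d)D'(0)+O(r)]&\text{under }\md2.
\end{cases}
\]
The gain of \eqref{eq:echo} is at most $Ce^{(\lambda_u+\delta)t_u}\le Ce^{(1+3\eta/2)\Lambda}$. Hence $|\Delta|\le C\sigma e^{3\eta\Lambda/2}=o(1)$ under both candidates, so \eqref{eq:echo} holds throughout. Under $\md1$ we get $|\Delta|\le C\sigma e^{-\eta\Lambda/4}$, and the decision is correct.

\emph{Growth under $\md2$.} Let $z$ be the solution for $\Delta/\eps$ obtained by dropping the $O(r)$ terms and using nominal damage values. On each fixed time interval, $\Delta/\eps=z+O(r)$. For $t\ge t_0$,
\[
z(t)=\bar z+e^{(t-t_0)Df(x_u)}(z(t_0)-\bar z),
\]
where $\bar z$ depends only on the damage at the ends of the two approaches. Let $\Pi$ be the spectral projection of $Df(x_u)$ for the eigenvalues of real part $\lambda_u$, and let $\psi^\top$ be a nonzero row of $\Pi$. By Lemmas~\ref{lem:steer} and~\ref{lem:exchange}, an exchange during the second approach changes $\psi^\top z(t_0)$ while fixing $z(0)$ and $\bar z$. We may therefore assume $\Pi(z(t_0)-\bar z)\ne0$. This choice is made before $r$ is fixed.

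Take $\delta$ so small that $\lambda_u>3\delta$ and the other eigenvalues have real part below $\lambda_u-3\delta$. In suitable Euclidean norms on the two spectral subspaces, for $t\ge t_0$,
\begin{align*}
\tfrac{\mathrm d}{\mathrm dt}|\Pi\Delta|&\ge(\lambda_u-\delta/2)|\Pi\Delta|-C(r|\Delta|+\eps),\\
\tfrac{\mathrm d}{\mathrm dt}|(I-\Pi)\Delta|&\le(\lambda_u-2\delta)|(I-\Pi)\Delta|+C(r|\Delta|+\eps).
\end{align*}
For large $C_1$ and small $r$, the region $|\Pi\Delta|\ge\max\{|(I-\Pi)\Delta|,\,C_1\eps\}$ is forward invariant, and $|\Pi\Delta|$ grows there at rate at least $\lambda_u-\delta$. The curve $\eps z$ is in its interior at some fixed time, and so is $\Delta$ when $r$ is small. At the end of the replay,
\[
|\Delta|\ge c\eps e^{(\lambda_u-\delta)t_u}\ge c\sigma e^{\eta\Lambda/2}>5\bar\sigma .
\]
The decision is again correct. The total time is $2t_u+t_s+\eta\Lambda+O(1)$, and $\eta$ is arbitrarily small.
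\end{proof}

Replay pays for the approach twice, and waits three times. We now show that neither cost can be reduced in general.

\begin{assumption}[Three wells]\label{ass:scalar}
We have $n=1$, $b=1$, $g(x)=x$, $K=2$ and $\varphi(v)\ge cv^2$. The set $\X$ is an interval. The zeros of $f$ in $\X$ are hyperbolic interior points $x_d<x_u<x_m<x_u'<x_h$, with $x_d,x_m,x_h$ stable. Finally, $\Theta<\Jesc+J_m$, where $J_m$ is the infimum of the exposures that take $x_m$ out of its basin.
\end{assumption}

Here $J_u=\Jesc$. The last condition says that the tolerance cannot pay for both entering and leaving the middle well.

\begin{lemma}[Itineraries]\label{lem:itin}
Let Assumptions~\ref{ass:f}--\ref{ass:scalar} hold, fix $M\ge1$, and let $\sigma$ be small. Let $\dot x=f(x)+v+d$ on $[0,T]$, with $T\le(\sigma/\eps)^2$, exposure at most $\Theta$, and $|x(0)-x_d|+\sup|d|=O(M\eps)$. Then $x$ avoids $H$, and there is a step function $\bar x$ with values in $\{x_d,x_u,x_m\}$ such that
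\begin{equation}\label{eq:itin}
\int_0^T|x-\bar x|^2\dd t+\sum_{k\le T}|x(k)-\bar x(k)|^2\le C,
\end{equation}
with $C$ independent of $M$. The function $\bar x$ starts at $x_d$, jumps only between adjacent zeros, and never leaves $x_m$. If $\Theta<2\Jesc$, it equals $x_u$ on at most one interval. The same $\bar x$ satisfies \eqref{eq:itin} for every such solution that is uniformly within $O(\bar\sigma)$ of $x$.
\end{lemma}

\begin{proof}
We use the potential $W$ with $W'=-f$. Since $\frac{\mathrm d}{\mathrm dt}W(x)\le-f(x)^2/2+v^2+d^2$, both $\int f(x)^2$ and $\int\dot x^2$ are bounded. Fix a small $\rho$, and let $\bar x(t)$ be the zero whose closed $\rho$-neighborhood was visited last. The total time outside these neighborhoods is bounded, and hence so is the number of jumps.

Each passage between neighborhoods has bounded duration. The nominal system therefore follows it within $o(1)$ under the same drive, and joining its ends to the zeros costs $O(\rho)$. Thus a jump from $x_d$ costs at least $\Jesc-O(\rho)$, and a jump from $x_m$ at least $J_m-O(\rho)$. For small $\rho$, this proves the restrictions on $\bar x$ and shows that $x$ stays below $x_u'$.

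Outside a set of bounded measure, $x$ and any nearby solution lie within $2\rho$ of $\bar x$. There $|x-\bar x|\le C|f(x)|$, which bounds the integral in \eqref{eq:itin}. For the sum, apply
\begin{equation}\label{eq:sample}
u(k)^2\le2\int_{k-1}^k(u^2+\dot u^2)\dd t
\end{equation}
to $u=x-\bar x$ on each unit interval without a jump.
\end{proof}

\begin{theorem}[Necessity of two visits]\label{thm:two}
Let Assumptions~\ref{ass:f}--\ref{ass:scalar} hold, and let $r>0$ be small.
\begin{enumerate}
\item[(i)] If $\Theta<2\Jesc$, then $c(\sigma/\eps)^2\le T_r^\ast\le C(\sigma/\eps)^2$.
\item[(ii)] If $\Theta>2\Jesc$, then $\liminf_{\sigma\to0}T_r^\ast/\Lambda\ge2/\lambda_u+1/\lambda_s$.
\end{enumerate}
Both lower bounds hold even when $\tilde f-f$ is known to be constant.
\end{theorem}

\begin{proof}
We hide the difference between the candidates in an unknown offset. The upper bound in (i) needs no such argument. Average $C(\sigma/\eps)^2$ samples at rest, apply a short safe pulse on a route in $Z_2$, wait $O(\Lambda)$, and average again. The resting output moves by at least $c\eps$ under $\md1$ and not at all under $\md2$.

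For the lower bounds, fix a large $M$. In (i), take $T=c_0(\sigma/\eps)^2$, with $c_0$ small in terms of $M$. In (ii), take $T=(1-2\eta)(2/\lambda_u+1/\lambda_s)\Lambda$ with $\eta\in(0,1/2)$. Stop the policy as in Theorem~\ref{thm:law} and condition on its seed. Let $\tilde f=f+\theta$, with $\theta$ uniform on $[-M\eps,M\eps]$, and let $\bar P_i$ be the resulting law of the record $m$ under $\md i$. We will prove
\begin{equation}\label{eq:tv}
\mathrm{TV}(\bar P_1,\bar P_2)\le C/M
\end{equation}
for small $\sigma$, with $C$ independent of $M$ and the seed. By Lemma~\ref{lem:itin}, the policy does not succeed on $B_0$. Averaging over the seed, a policy with the required success probability has $\bar P_i(B_0\cup B_i)\le\alpha$ for both $i$. Then $2\alpha\ge1-C/M$, a contradiction for large $M$.

\emph{Matching offsets.} A record $m$ determines the input. Let $x^{i,\theta}$ be the trajectory under this input, candidate $i$ and offset $\theta$. The density of $m$ is
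\[
p_{i,\theta}(m)=\prod_{k\le T}(2\pi\sigma^2)^{-1/2}\exp\big(-(m_k-x^{i,\theta}(k))^2/2\sigma^2\big).
\]
Put $\xi_k=(m_k-x^{1,\theta}(k))/\sigma$, and call $\theta$ \emph{consistent} with $m$ if $\max_k|\xi_k|<\Lambda$. Consistent offsets form a relatively open set, and their trajectories are uniformly within $O(\bar\sigma)$ of each other. Take the first consistent rational offset in a fixed enumeration and let $\bar x$ be its itinerary. Then $\bar x$ depends only on $m$. For every consistent $\theta$, \eqref{eq:itin} gives
\begin{equation}\label{eq:gain}
\Big|\int_s^tf'(x^{1,\theta})\dd t'-[Q(t)-Q(s)]\Big|\le C\sqrt{t-s},\qquad Q(t):=\int_0^tf'(\bar x)\dd t' .
\end{equation}

We select times $t_a\le t_b$ from $\bar x$. In (i), $[t_a,t_b]$ is the stay at $x_u$, with $t_a=t_b=T$ if there is none. In (ii), let $L=(1-\eta)\Lambda$. Let $t_a$ be the first time at which $Q$ exceeds its running minimum by $L$. Let $t_b$ be the first later time at which $Q$ is $L$ below its maximum since $t_a$. A time that does not occur is set to $T$. After $t_b$, the function $Q$ cannot rise by $L$. Such a rise would mean that $\bar x$ had not yet reached $x_m$, so that $Q$ had only had slopes $\lambda_u$ and $-\lambda_s$. The rise, fall and second rise would then take at least $L(2/\lambda_u+1/\lambda_s)>T$.

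The sensitivity $\chi=\partial_\theta x^{i,\theta}$ satisfies
\begin{equation}\label{eq:chi}
\dot\chi=f'(x^{i,\theta})\chi+1,\qquad\chi(0)=-1/f'(x^{i,\theta}(0))>0,
\end{equation}
so $\chi\ge c$. Scalar comparison gives $x^{2,\theta-\eps}\le x^{1,\theta}\le x^{2,\theta+\eps}$. For fixed $m$, the equation
\[
x^{2,S(\theta)}(t_b)=x^{1,\theta}(t_b)
\]
therefore defines a strictly increasing $C^1$ map $S$ with $|S(\theta)-\theta|\le\eps$. Its derivative is the ratio of the two sensitivities at $t_b$. The difference $\Delta=x^{2,S(\theta)}-x^{1,\theta}$ obeys
\begin{equation}\label{eq:shadow}
\dot\Delta=[f'(x^{1,\theta})+O(|\Delta|)]\Delta+\eps\beta,\qquad\Delta(0)=O(\eps),\qquad\Delta(t_b)=0,
\end{equation}
where $\beta=(S(\theta)-\theta)/\eps+h_1(w_1)-h_2(w_2)$ is bounded, Lipschitz and of total variation at most two. We solve \eqref{eq:shadow} forward on $[0,t_a]$, backward on $[t_a,t_b]$, and forward on $[t_b,T]$. Also,
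\begin{equation}\label{eq:lr}
\log\frac{p_{2,S(\theta)}(m)}{p_{1,\theta}(m)}=\sum_{k\le T}\Big(\frac{\xi_k\Delta(k)}\sigma-\frac{\Delta(k)^2}{2\sigma^2}\Big).
\end{equation}
Since $\Delta$ depends on the whole record, we must bound this sum pathwise.

Call $(\theta,m)$ \emph{typical} if $\theta$ is consistent, $|\theta|\le(M-1)\eps$, and
\[
\max_j\Big|\sum_{k\le j}\xi_k\Big|+\Big(\sum_k\xi_k^2\Big)^{1/2}\le M\sqrt T .
\]
Under $\md1$, the $\xi_k$ are independent standard Gaussians. Since $T\le e^{2\Lambda}$, a union bound and the inequalities of Kolmogorov and Markov show that typical pairs have probability at least $1-C/M$. We claim that, apart from a set of probability $o(1)$, they satisfy
\begin{equation}\label{eq:dom}
S'(\theta)\,p_{2,S(\theta)}(m)\ge(1-C/M)\,p_{1,\theta}(m).
\end{equation}
Integrate \eqref{eq:dom} over those $\theta$ at fixed $m$, and change variables to $S(\theta)\in[-M\eps,M\eps]$. This exhibits a common lower bound of mass at least $1-C/M$ for the densities of $\bar P_1$ and $\bar P_2$, which is \eqref{eq:tv}. It remains to prove the claim.

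\emph{Case (ii).} By \eqref{eq:gain} and the choice of $t_a,t_b$, every gain in \eqref{eq:shadow} in the chosen directions is at most $e^{L+o(\Lambda)}$ while $|\Delta|\le\sigma$. Thus $|\Delta|\le\sigma e^{-\eta\Lambda+o(\Lambda)}$ on $[0,T]$. The sum \eqref{eq:lr} is $o(1)$, and \eqref{eq:chi} gives $|\log S'|\le C(\eps+T\sup|\Delta|)=o(1)$. This proves \eqref{eq:dom}.

\emph{Case (i), likelihood ratio.} All three pieces now contract exponentially in the chosen directions, so $|\Delta|\le C\eps$. Write $\Delta=-\eps\beta/f'(\bar x)+\eps u$. Then $u$ is bounded and, on each piece,
\[
\dot u=f'(\bar x)u+O\big(|x^{1,\theta}-\bar x|+\eps+|\dot\beta|\big).
\]
The forcing has bounded $L^2$ norm. By Young's inequality, so do $u$ and $\dot u$, and \eqref{eq:sample} gives $\sum_ku(k)^2\le C$. The function $\beta/f'(\bar x)$ has bounded size and total variation. Summation by parts for this term and Cauchy--Schwarz for $u$ give $|\sum_k\xi_k\Delta(k)|\le CM\eps\sqrt T$. Hence \eqref{eq:lr} is at most $CM\sqrt{c_0}\le1/M$ in absolute value.

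\emph{Case (i), Jacobian.} On $[0,t_a]$, the two solutions of \eqref{eq:chi} are bounded above and below and differ by $O(\eps)$. Afterwards their coefficients differ by $O(\eps)$. Thus $|\log S'|\le C\eps(1+t_b-t_a)$, and \eqref{eq:dom} holds unless $t_b-t_a>\tau:=1/(M\eps)$. If $a\le1$, this cannot happen, because $T\le c_0/\eps<\tau$.

Let $a>1$, and fix a record with $t_b-t_a>\tau$. By \eqref{eq:gain}, every consistent offset has $\chi(t_b)\ge ce^{c\tau}$ under $\md1$. Since $x^{1,\theta}(t_b)$ is bounded and increasing in $\theta$, these offsets have total length at most $Ce^{-c\tau}$. Let $p_{\bar x}$ be the Gaussian density with mean $(\bar x(k))_k$ and covariance $\sigma^2I$. For typical pairs, \eqref{eq:itin} gives
\[
p_{1,\theta}(m)\le\exp\big(C/\sigma^2+CM\sqrt T/\sigma\big)\,p_{\bar x}(m).
\]
There are at most $CT^2$ possible mean vectors. Integrating over $\theta$ and $m$ bounds the probability of a typical pair with $t_b-t_a>\tau$ by
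\[
\frac{CT^2}{\eps}\exp\Big(\frac C{\sigma^2}+\frac{CM\sqrt{c_0}}\eps-\frac c{M\eps}\Big).
\]
Because $\sigma^{-2}=o(1/\eps)$, this tends to zero for small $c_0$. The claim follows.
\end{proof}

\section{Certified three-well instance}

Take $f(x)=-x(x-1)(x-3)(x-5)(x-6)/40$ on $\X=[-1,7]$, with $b=1$, $g(x)=x$, $\varphi(v)=v^2$ and $\vmax=2$. Use the complementary routing of \cite{myers}, so that $\Theta=\Theta_1+\Theta_2$. The equilibria $x_d=0$ and $x_u=1$ have $\lambda_s=9/4$ and $\lambda_u=1$.

Along a nominal trajectory, $\frac{\mathrm d}{\mathrm dt}W=-f(f+v)\le v^2/4$, with equality for $v=-2f$. This drive is admissible because $|f|<1$ on $[0,6]$. Each climb therefore costs four times its height in $W$, which gives
\[
\Jesc=\tfrac{25}{24},\qquad J_m=\tfrac{46}{15},\qquad\Jrec=\Jesc+J_m=\tfrac{493}{120}.
\]
Between $\Jesc$ and $\Jrec$, the only reachable unstable equilibrium is $x_u$, so $\lambda(\Theta)=1$. Table~\ref{tab} lists the restoration times. In its first three rows, restoration without identification is impossible. The cost of recovery alone does not distinguish these rows.

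\begin{table}[ht]
\centering
\caption{Restoration time of the instance. The constant $22/9$ is the limit as $r\to0$ after $\sigma\to0$.}\label{tab}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
Common tolerance & Known baseline & Unknown baseline, small $r$\\
\midrule
$0<\Theta<25/24$ & order $(\sigma/\eps)^2$ & order $(\sigma/\eps)^2$\\
$25/24<\Theta<25/12$ & $\sim\log(\sigma/\eps)$ & order $(\sigma/\eps)^2$\\
$25/12<\Theta<493/120$ & $\sim\log(\sigma/\eps)$ & $\sim\frac{22}9\log(\sigma/\eps)$\\
$\Theta>493/120$ & bounded & bounded\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

Tolerance has two uses in restorative control. It can move the state toward recovery, or it can move the state to a place where damage becomes visible. Theorem~\ref{thm:law} shows that a single ergodic quantity governs the second use. The best probe need not head toward recovery at all.

An uncertain baseline changes the price of this amplification. In the three-well systems, an unknown offset can explain whatever one visit to the separator reveals. A second visit is informative only after enough contraction to erase the state uncertainty left by the first. The terms $1/\lambda_u$, $1/\lambda_s$ and $1/\lambda_u$ are the durations of calibration, erasure and measurement.

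The logarithmic bounds rely on repeatable dynamics. If white noise of amplitude $\varsigma$ is added to the drive, Girsanov's theorem bounds the divergence between candidates by $\eps^2T/(2\varsigma^2)$, whatever the instability. Our constructions also use both signs of drive and a noise level that tends to zero. We have not determined the rate when $\lambda(\Theta)=0$, the replay threshold for more than two candidates, or when two visits are necessary in higher dimensions.

\end{document}
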